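# Indeterminacy in Generative Models without Injectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xi and Bloem-Reddy (2023) showed that the indeterminacies of a generative model are the latent transformations compatible with both its generators and its priors. Their theorem needs injective generators and noise that can be cancelled. We give a form of it that needs neither, with pairs of posteriors in place of transformations. We then compute the indeterminacies of finite-to-one measurable generators under exponential family priors whose base measure, $n$-dimensional statistic and natural parameters are all learned. Suppose the generators are at most $k$-to-one and, with positive probability, an observation has a single preimage. Then $6k(n+1)$ generic environments force every indeterminacy to be a latent bijection that is affine in the statistic, and fewer than $k(n+1)$ never do. Without the single-preimage condition, and with more environments, exactly two further kinds of indeterminacy appear. The classification fails for countably infinite fibres. Finally, $2k$ is the least number of fixed atomless priors that can identify every $k$-to-one generator among all noisy decoders.

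## 1 INTRODUCTION

A generative model is indeterminate when two parameter values produce the same data but disagree about the latent variables behind them. Consider observations collected in environments $e\in E$,
$$Z\sim P^e,\qquad X=f(Z),$$
possibly followed by known noise. The generator $f\in\mathcal F$ is shared, and the family of priors $(P^e)$ belongs to a class $\mathcal P$.

The main theorem of Xi and Bloem-Reddy (2023, Thm. 2.2) says that the indeterminacy set is an intersection $\mathcal A(\mathcal F)\cap\mathcal A(\mathcal P)$. Two parameters agree on the data exactly when one latent bijection relates both their generators and their priors. That bijection is $f_b^{-1}\circ f_a$, so injectivity is built into the statement. The authors list this assumption, together with ignorable noise, as a limitation to be overcome.

The most general later version that we know is due to Yi et al. (2026). It treats conditional models and extrapolation, but each decoder must still be an embedding followed by a shared kernel that is injective on laws. The identifiable VAE (iVAE) of Khemakhem et al. (2020) assumes an injective generator, and the recovery theorem of Botvinick-Greenhouse and Yang (2026) concerns diffeomorphisms. Kivva et al. (2022) weaken injectivity for piecewise affine generators with Gaussian mixture priors, and Wu (2026) studies such priors through their affine symmetries. Our main theorems allow arbitrary measurable generators and arbitrary base measures.

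**Theorem** (informal statement of Theorems 2.2, 3.1 and 3.3). *For all classes of decoders and priors, the indeterminacy set is $\mathcal A(\mathcal F)\cap\mathcal A(\mathcal P)$ once transformations are replaced by pairings of posteriors. For finite-to-one generators and learned exponential families in sufficiently many generic environments, every indeterminacy consists of an affine change of the statistic, independent finitely valued shifts, and aliasing of natural parameters. If the generators are $k$-to-one and somewhere injective, only the affine change remains, and the number of environments required is of order $kn$.*

The first sentence is a disintegration argument that contains the original theorem. The substance lies in the rest. For injective generators, one takes logarithms of likelihood ratios and solves a linear system. For $k$-to-one generators, the ratios are sums of exponentials with unknown exponents on both sides, and logarithms no longer linearize the problem.

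We use instead the functional transcendence theorem of Ax (1971). The count of transcendence degrees follows the predimension method familiar from Zilber (2002). The passage to finitely many generic environments is a dimension count of the kind used by Sontag (2002) and Amir et al. (2023).

**Outline.** After an example, Section 2 gives the general intersection theorem. Section 3 computes the indeterminacies for learned priors, and Section 4 treats strong identifiability for fixed priors. Proofs are in the appendices.

### 1.1 A Folded Latent Space

Fix two priors on $[0,1]$, with densities $2z$ and $2(1-z)$. Their ratio is injective, so only the identity preserves both. The intersection formula for transformations would therefore predict strong identifiability. Yet
$$f_a(z)=|2z-1|\qquad\text{and}\qquad f_b(z)=1-|2z-1|$$
both produce the uniform law in both environments.

Given $x$, the first model offers the candidates $\{(1-x)/2,\ (1+x)/2\}$ and the second offers $\{x/2,\ 1-x/2\}$. The data record only the sum of the prior densities over the candidates, and these sums agree. This indeterminacy exchanges whole sets of latent points, and no map of single points describes it.

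## 2 IDENTIFIABILITY WITH ARBITRARY DECODERS

The latent space $\mathbf Z$ and the observation space $\mathbf X$ are standard Borel, and all maps are Borel. The set $E$ is countable and has a reference element $0$.

### 2.1 Model Definition

A *decoder* is a Markov kernel $K$ from $\mathbf Z$ to $\mathbf X$. A generator $f$ is the decoder $z\mapsto\delta_{f(z)}$. Decoders also cover learned noise and discrete observations.

A model $\mathcal M(\mathcal F,\mathcal P)$ has parameters $\theta=(K,\mathbf P)\in\mathcal F\times\mathcal P$, where $\mathbf P=(P^e)_{e\in E}$. We write $\theta_a\sim\theta_b$ if $P_a^eK_a=P_b^eK_b$ for every $e$. A fixed noise mechanism that acts injectively on laws does not change this relation, so it can be cancelled before applying any result below.

Fix positive weights $\pi_e$ summing to one, and put
$$\bar P=\sum_e\pi_eP^e,\qquad L=\big(dP^e/d\bar P\big)_{e\in E}.$$
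Let $\rho_x$ be the posterior of $Z$ given $X=x$ under the pooled law $\bar P(dz)K(z,dx)$. The model is *strongly identifiable* if equivalent parameters have the same pooled law of $(Z,X)$. In particular, their decoders then agree almost everywhere.

### 2.2 Model Indeterminacies

The map $f_b^{-1}\circ f_a$ pairs the two codes assigned to one observation. We pair the two posteriors instead, in the spirit of Blackwell (1953).

**Definition 1.** If $\theta_a\sim\theta_b$, their *pairing* $\Gamma_{a,b}$ is the law of $(\rho_{a,X},\rho_{b,X})$, where $X$ has the common pooled law. The *indeterminacy set* $\mathcal A(\mathcal M)$ is the set of all such pairings.

We define two sets of laws of a random pair $(\sigma,\tau)$ of probability measures on $\mathbf Z$. The first involves only decoders and the second only priors.

- $\mathcal A(K_a,K_b)$ consists of the laws of $(\sigma_X,\tau_X)$, where $X$ has some law $Q$ and the kernels $\sigma,\tau$ satisfy
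$$Q(dx)\sigma_x(dz)=(Q\sigma)(dz)K_a(z,dx),\qquad Q(dx)\tau_x(dz)=(Q\tau)(dz)K_b(z,dx).$$
For generators, this says that $\sigma_x$ and $\tau_x$ are carried by $f_a^{-1}(x)$ and $f_b^{-1}(x)$.
- $\mathcal A(\mathbf P_a,\mathbf P_b)$ consists of the laws under which $\mathbb E\sigma=\bar P_a$, $\mathbb E\tau=\bar P_b$, and $\int L_a\,d\sigma=\int L_b\,d\tau$ almost surely.

**Lemma 2.1.** *The set $\mathcal A(K_a,K_b)\cap\mathcal A(\mathbf P_a,\mathbf P_b)$ equals $\{\Gamma_{a,b}\}$ if $\theta_a\sim\theta_b$, and is empty otherwise.*

### 2.3 Characterizing Model Identifiability

Let $\mathcal A(\mathcal F)$ and $\mathcal A(\mathcal P)$ be the unions of these sets over all pairs in $\mathcal F$ and in $\mathcal P$.

**Theorem 2.2.** *For every class of decoders and every class of priors,*
$$\mathcal A(\mathcal M)=\mathcal A(\mathcal F)\cap\mathcal A(\mathcal P).$$
*The model is strongly identifiable if and only if every element of the intersection is carried by $\{\sigma=\tau\}$.*

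For injective generators, an element of $\mathcal A(f_a,f_b)$ is the law of $(\delta_Z,\delta_{A(Z)})$ with $A=f_b^{-1}\circ f_a$. It lies in $\mathcal A(\mathbf P_a,\mathbf P_b)$ exactly when $Z\sim\bar P_a$ and $A_\#P_a^e=P_b^e$ for all $e$. This recovers the theorem of Xi and Bloem-Reddy.

In general, the question is which pairings actually lie in the intersection. We answer it next for iVAE priors.

## 3 FINITE-TO-ONE GENERATORS WITH LEARNED PRIORS

Let $m$ be a $\sigma$-finite measure on $\mathbf Z$ and let $T:\mathbf Z\to\mathbb R^n$. Define
$$P_\eta(dz)\propto\exp(\eta\cdot T(z))\,m(dz)$$
for $\eta$ in the set $H$ where this can be normalized, and let $P^e=P_{\eta^e}$. All of $\theta=(f,m,T,(\eta^e)_{e\in E})$ is learned.

We use the following terms.

- The generator is *$k$-to-one* if, after deleting an $m$-null set, each fibre has at most $k$ points. *Finite-to-one* is defined likewise.
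- It is *somewhere injective* if the posterior is a point mass with positive probability. This is a measurable relative of the weak injectivity of Kivva et al. (2022).
- A *latent bijection* is a Borel bijection from an $m_a$-conull set onto an $m_b$-conull set.

Two assumptions are imposed on $\theta_a$ only.

**Assumption 1.** Every affine hyperplane of $\mathbb R^n$ is null for $(T_a)_\#m_a$.

**Assumption 2.** The differences $\eta_a^e-\eta_a^0$, $e\ne0$, are generic in the sense of Appendix A.

Assumption 1 is the multivariate form of the "strongly exponential" condition of Khemakhem et al. (2020). For finite $E$, Assumption 2 excludes one Lebesgue-null set, which depends only on $n$ and $|E|$. It holds almost surely for independent draws from any density. The generator, statistic and base measure may be chosen after the natural parameters.

### 3.1 Somewhere Injective Generators

**Theorem 3.1.** *Let $E$ be finite with $|E|\ge6k(n+1)$, and let Assumptions 1 and 2 hold. Let $f_a,f_b$ be $k$-to-one and somewhere injective, and let the maps $(f_a,T_a)$ and $(f_b,T_b)$ be injective. Then $\theta_a\sim\theta_b$ if and only if some latent bijection $A$ satisfies*
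$$f_b\circ A=f_a,\qquad A_\#P_a^e=P_b^e\quad(e\in E).\tag{1}$$
*In that case $A$ can be chosen so that, for an invertible matrix $B$ and a vector $t_*$,*
$$T_a=B^\top T_b\circ A+t_*,\tag{2}$$
*and $\eta_b^e-\eta_b^0=B(\eta_a^e-\eta_a^0)$ for all $e$.*

Thus the original description by transformations survives without injectivity. The sets on which the two generators are injective may be arbitrarily small, and they are not assumed to overlap. The condition on $(f,T)$ holds whenever $T$ is injective, as for Gaussian priors with varying means.

The number of environments is optimal up to a factor of six.

**Proposition 3.2.** *Let $|E|<k(n+1)$, and let $(\eta^e)$ be arbitrary. There are equivalent parameters with these natural parameters, $\mathbf Z=\mathbf X=\mathbb R^n$, $T_a=T_b=\mathrm{id}$, absolutely continuous base measures, and somewhere injective $k$-to-one generators, for which no affine $A$ satisfies (1). If the $\eta^e-\eta^0$ span $\mathbb R^n$, no latent bijection satisfies (1).*

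### 3.2 Arbitrary Finite-to-One Generators

**Theorem 3.3.** *Let Assumptions 1 and 2 hold. Suppose that either*

- *$f_a,f_b$ are $k$-to-one and $|E|\ge2k(n+1)^2\log_2(4k)$, or*
- *$f_a,f_b$ are finite-to-one and $E$ is infinite.*

*Then $\theta_a\sim\theta_b$ if and only if there is an invertible affine map $\psi$ of $\mathbb R^n$, with linear part $B$ and $\psi(\eta_a^0)\in H_b$, such that the following hold.*

*(i) For $Z_a\sim P_a^0$ and $Z_b\sim P_{b,\psi(\eta_a^0)}$, there are finitely valued random vectors $S_a,S_b$, independent of $Z_a,Z_b$ respectively, with*
$$\big(f_a(Z_a),\ T_a(Z_a)+S_a\big)\overset d=\big(f_b(Z_b),\ B^\top T_b(Z_b)+S_b\big).\tag{3}$$

*(ii) For every $e$, $f_{b\#}P_{b,\eta_b^e}=f_{b\#}P_{b,\psi(\eta_a^e)}$.*

*Condition (i) implies that $\psi(H_a)=H_b$ and*
$$f_{a\#}P_{a,\eta}=f_{b\#}P_{b,\psi(\eta)}\qquad\text{for every }\eta\in H_a.\tag{4}$$

By (4), the observed environments determine the whole family of observable laws, including those of unseen environments. Both new kinds of indeterminacy occur, and finiteness of the fibres cannot be dropped. In the following examples $T(z)=z$.

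**Hidden shifts.** Let $m_a,m_b$ be Lebesgue measure on $[0,1)$ and $[0,2)$. Let both generators take the fractional part, and use the same natural parameters. In model $b$ the integer part is independent of the fractional part, so the models are equivalent. Their posteriors have one and two atoms, so no latent bijection relates them.

**Aliasing.** Let $f(z)=z^2$ and $P^e=\mathcal N(\eta^e,1)$. The sign of each $\eta^e$ can be changed separately without changing the data. This is the freedom allowed by (ii).

**Countable fibres.** Let $m_a$ be uniform on $(0,1)$ and $f_a=\mathrm{id}$. Let $m_b$ be the law of $X+N$, where $X\sim m_a$ and $N\mid X\sim\mathrm{Poisson}(X)$. Let $f_b$ take the fractional part. Since
$$\mathbb E\big[\exp(\zeta(X+N))\mid X=x\big]=\exp\big(x(\zeta+\exp\zeta-1)\big),$$
the parameter $\zeta$ of model $b$ matches exactly the parameter $\eta=\zeta+\exp\zeta-1$ of model $a$. This bijection of $\mathbb R$ is not affine. Hence (4) fails however many environments are observed.

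### 3.3 Analytic Generators

Call a map $f$ on $\mathbb R^d$ *aperiodic* if $\{z:f(z+v)=f(z)\}$ is Lebesgue-null for every $v\ne0$.

**Corollary 3.4.** *In Theorem 3.3, let $\mathbf Z=\mathbb R^d$, let both base measures have positive densities, and let both statistics include the coordinates of $z$. If $f_a,f_b$ are aperiodic and $\theta_a\sim\theta_b$, then $f_a=f_b\circ A$ for a latent bijection satisfying (2). Every finite-to-one real-analytic generator into a Euclidean space is aperiodic.*

This applies to every tanh, sigmoid or softplus network whose Jacobian has rank $d$ at a single point. By analyticity, the rank is then $d$ off a null set, and there the fibres are discrete. By (O1) and (O2) in Appendix A, they are finite, with a bound $k$ depending only on the architecture. When $T(z)=z$, such a network is therefore identified up to an affine map within this class, whether or not it is injective.

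## 4 STRONG IDENTIFIABILITY WITH FIXED PRIORS

With fixed priors, we can drop every restriction on the competing decoder. Say that $\mathbf P$ *resolves multiplicity $k$* if, for every generator $f$ with fibres of size at most $k$ and every decoder $K$, the relation $(f,\mathbf P)\sim(K,\mathbf P)$ implies $K(z,\cdot)=\delta_{f(z)}$ almost everywhere.

**Theorem 4.1.** *(i) Let $T:\mathbf Z\to\mathbb R$ be injective with $\int\exp(2kT)\,dP^0<\infty$. The $2k$ priors $P^j\propto\exp(jT)P^0$, $0\le j<2k$, resolve multiplicity $k$.*

*(ii) If $\mathbf X$ is uncountable, no family of fewer than $2k$ atomless priors resolves multiplicity $k$.*

On the line one may take $P^j=\mathcal N(j,1)$. Every standard Borel space has a bounded injective $T$, although on $\mathbb R^d$ with $d\ge2$ it cannot be continuous.

Part (i) also identifies a learned noise level. Let $X=f(Z)+s\epsilon$ with $\epsilon$ standard Gaussian. Suppose $(f_a,s_a)$ and $(f_b,s_b)$ are equivalent, with $k$-to-one generators and $0\le s_a\le s_b$. Cancelling the common noise makes $f_a$ equivalent to the decoder $\mathcal N(f_b(z),(s_b^2-s_a^2)I)$. Hence $s_a=s_b$ and $f_a=f_b$ almost everywhere.

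## 5 CONCLUSION

The intersection principle holds for arbitrary decoders when it is stated for posteriors. For learned exponential families and finite fibres, the resulting indeterminacies can be listed completely. If the generators are also somewhere injective, the original description by latent bijections returns, at a cost in environments that is linear in the multiplicity.

### 5.1 Limitations

All results concern population laws. The constant in Theorem 3.1 is not sharp: for $k=1$, the known $n+1$ environments suffice. We do not know whether the quadratic dependence on $n$ or the logarithm in Theorem 3.3 is needed. Assumption 2 excludes structured designs, such as natural parameters on a lattice. Section 3 allows only noise that can be cancelled.

## A DEFINITIONS AND PRELIMINARIES

### A.1 Definable Sets and Generic Environments

A subset of $\mathbb R^N$ is *definable* if it is described by a first-order formula in $+,\times,<,\exp$ and real constants. It is *$\emptyset$-definable* if only rational constants are used. The following facts are consequences of o-minimality (Wilkie, 1996) and analytic cell decomposition (van den Dries and Miller, 1994); see van den Dries (1998).

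- **(O1)** A definable set is a finite union of cells. Each cell is an analytic submanifold, analytically diffeomorphic to an open cube, and some coordinate projection maps it homeomorphically onto an open set. The dimension of the set is the largest dimension of its cells. Being null, having empty interior and having positive codimension are therefore equivalent.
- **(O2)** Let $(Y_\xi)_{\xi\in\Xi}$ be a definable family. The union of the fibres of dimension at most $j$ is definable with the same constants, and has dimension at most $\dim\Xi+j$. The finite fibres have bounded size.
- **(O3)** A definable family of nonempty sets has a definable selection. Definable maps are Borel. They are analytic on some ball if their domain has interior.

A tuple $\bar u=(u_1,\dots,u_r)\in(\mathbb R^n)^r$ is *generic* if it lies in no $\emptyset$-definable null set. There are countably many such sets, so almost every tuple is generic. An infinite family is generic if its finite subfamilies are. A generic tuple with $r\ge n$ spans $\mathbb R^n$.

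**Lemma A.1.** *Let $\bar u$ be generic.*

*(a) If $(Y_\xi)_{\xi\in\Xi}$ is a $\emptyset$-definable family in $(\mathbb R^n)^r$ and $\bar u\in Y_\xi$, then $\operatorname{codim}Y_\xi\le\dim\Xi$.*

*(b) If $(D_\xi)_{\xi\in\Xi}$ is a $\emptyset$-definable family in $\mathbb R^n$, $\dim\Xi<r$, and $D_\xi$ contains every $u_e$, then $D_\xi$ has interior.*

*Proof.* By (O2), the fibres of codimension greater than $\dim\Xi$ have a $\emptyset$-definable null union. This gives (a). If $D_\xi$ has no interior, then $D_\xi^r$ has codimension at least $r$, so (b) follows from (a). ∎

### A.2 Ax's Theorem

**Theorem A.2** (Ax, 1971, Thm. 3). *Let $y_1,\dots,y_q$ be real-analytic functions on a connected open subset of $\mathbb R^p$. Suppose no nontrivial rational linear combination of them is constant. Then*
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_q,\exp y_1,\dots,\exp y_q)\ \ge\ q+\operatorname{rank}(\partial_jy_i).$$

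The fields and the rank are taken in the fraction field of the analytic functions on that set.

## B PROOFS

### B.1 Proofs of Lemma 2.1 and Theorem 2.2

Multiplying the pooled law by $L_e(z)$ and integrating out $z$ gives
$$P^eK(dx)=\Big(\int L_e\,d\rho_x\Big)\,\bar PK(dx).\tag{5}$$
If $\theta_a\sim\theta_b$, the pooled laws of $X$ agree. The posteriors then witness $\Gamma_{a,b}\in\mathcal A(K_a,K_b)$, and (5) gives $\Gamma_{a,b}\in\mathcal A(\mathbf P_a,\mathbf P_b)$.

Conversely, let $(Q,\sigma,\tau)$ realize an element $\Gamma$ of the intersection. Then $Q\sigma=\bar P_a$, so $Q(dx)\sigma_x(dz)=\bar P_a(dz)K_a(z,dx)$. Hence $Q=\bar P_aK_a$ and $\sigma_x=\rho_{a,x}$ almost everywhere. The same holds for $b$. Now (5) gives $\theta_a\sim\theta_b$, and $\Gamma=\Gamma_{a,b}$. This proves the lemma.

The parameter space is a product, so taking unions proves the formula in the theorem. Two joint laws with the same $X$-marginal agree exactly when their posteriors agree almost everywhere. This proves the last assertion. ∎

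### B.2 Common Notation for Section 3

Write $\hat\mu(u)=\int\exp(u\cdot t)\,\mu(dt)$. Suppose $\theta_a\sim\theta_b$. In environment $0$, let $Q$ be the law of $X$, and let $\mu_x,\nu_x$ be the conditional laws of $T_a(Z_a),T_b(Z_b)$ given $X=x$. Put $u_e=\eta_a^e-\eta_a^0$ and $v_e=\eta_b^e-\eta_b^0$.

Under the parameter $\eta_a^0+u$, the law of $X$ is proportional to $\hat\mu_x(u)Q(dx)$, and similarly for $b$. So there are constants $c_e>0$ and a conull set $\mathbf X_0$ with
$$\hat\mu_x(u_e)=c_e\,\hat\nu_x(v_e)\qquad(x\in\mathbf X_0,\ e\in E).\tag{6}$$
We may assume that $\mu_x,\nu_x$ are finitely supported for $x\in\mathbf X_0$, with at most $k$ atoms in the $k$-to-one case. By Assumption 1,
$$\mu_x(\Pi)=0\text{ for }Q\text{-almost every }x,\quad\text{for each fixed affine hyperplane }\Pi.\tag{7}$$

**Lemma B.1.** *Let $B$ be invertible, and let $\iota_a=(f_a,T_a)$ and $\iota_b=(f_b,B^\top T_b+t_*)$ be injective. Suppose $\iota_{a\#}P_{a,\eta}=\iota_{b\#}P_{b,\zeta}$. Then some latent bijection satisfies $f_b\circ A=f_a$ and (2). Moreover, $A_\#P_{a,\eta+u}=P_{b,\zeta+Bu}$ whenever $\eta+u\in H_a$.*

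*Proof.* Injective Borel maps have Borel images and Borel inverses (Kechris, 1995, Cor. 15.2). The common law is carried by the intersection of the two images. Hence $A=\iota_b^{-1}\circ\iota_a$ is a latent bijection with $\iota_b\circ A=\iota_a$ and $A_\#P_{a,\eta}=P_{b,\zeta}$. Finally, $u\cdot T_a$ and $Bu\cdot(T_b\circ A)$ differ by a constant, so $A$ also matches the tilted laws. ∎

### B.3 Proof of Theorem 3.1

**Lemma B.2.** *Let $h:\mathbb R^n\to\mathbb R$ be definable, analytic and not affine. Let $N$ be a $p\times r$ matrix of rank $p$, and let $\ell:(\mathbb R^n)^r\to\mathbb R^p$ be linear. The zero set of*
$$\Theta(\bar u)=N\,(h(u_1),\dots,h(u_r))^\top-\ell(\bar u)$$
*has codimension at least $p/2$.*

*Proof.* After row operations and reordering, the first $p$ columns of $N$ form the identity. Let $Y$ be a cell of the zero set, of codimension $\kappa$. Since $\Theta$ vanishes on $Y$, its derivative has rank at most $\kappa$ on $Y$.

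By (O1), forgetting some $\kappa$ scalar coordinates maps $Y$ onto an open set. So there is $I\subset\{1,\dots,p\}$ with $|I|\ge p-\kappa$ such that $(u_e)_{e\in I}$ fills an open set as $\bar u$ ranges over $Y$.

Choose $j$ with $\partial_jh$ nonconstant. The minor of $D\Theta$ with rows $e\in I$ and columns $u_{e,j}$, $e\in I$, has the form
$$\det\big(\operatorname{diag}(\partial_jh(u_e))_{e\in I}-C\big)$$
for a constant matrix $C$. This is a nonzero polynomial in the numbers $\partial_jh(u_e)$. By analyticity $\partial_jh$ is nonconstant on every ball, so these numbers fill a set with interior. The minor is thus nonzero somewhere on $Y$, and $\kappa\ge|I|\ge p-\kappa$. ∎

*Proof of Theorem 3.1.* Clearly (1) implies equivalence. Conversely, suppose $\theta_a\sim\theta_b$. Write $E=\{0,\dots,r\}$, so that $r\ge6k(n+1)-1$.

**Step 1: an analytic family of solutions.** For each $k'\le k$, consider the tuples $(t_1,\dots,t_{k'},w_1,\dots,w_{k'},t')$, with distinct $t_i\in\mathbb R^n$, positive $w_i$ summing to one and $t'\in\mathbb R^n$, that satisfy
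$$\sum_iw_i\exp(u_e\cdot t_i)=c_e\exp(v_e\cdot t')\qquad(1\le e\le r).\tag{8}$$
These sets are definable, so together they have finitely many cells.

By (6), every $x\in\mathbf X_0$ for which $\nu_x$ is a point mass supplies such a tuple. These $x$ have positive probability, because $f_b$ is somewhere injective. If $t_1$ stayed in a hyperplane on each cell, (7) would fail. So on some cell, the values of $t_1$ lie in no hyperplane.

Parametrize this cell analytically by $s$ in an open cube, and put
$$M_s(u)=\sum_iw_i(s)\exp(u\cdot t_i(s)).$$

**Step 2: many rational relations.** Let $W_0$ be the rational span of the real constants and the functions $s\mapsto u_e\cdot t_i(s)$. Let $W$ be the rational span of $W_0$ and the functions
$$\log M_s(u_e)=\log c_e+v_e\cdot t'(s).$$
Choose $y_1,\dots,y_q\in W$ giving a basis of $W/\mathbb R$, such that the first $q_0$ give a basis of $W_0/\mathbb R$.

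Every $y_j$ is affine in the coordinates of $t_1,\dots,t_{k'},t'$. Every $\exp y_j$ is algebraic over $\mathbb R(w_1,\dots,w_{k'},\exp y_1,\dots,\exp y_{q_0})$, because each $M_s(u_e)$ is. Theorem A.2 therefore gives
$$q-q_0\le(k+1)n+(k-1)\le2k(n+1)-2.$$
Consider the map $\mathbb Q^r\to W/W_0$ that sends the $e$-th basis vector to $\log M_s(u_e)$. Its kernel has dimension $p\ge r-(q-q_0)>4k(n+1)$. Hence there are a rational $p\times r$ matrix $N$ of rank $p$ and rationals $N'_{\lambda ei}$ with
$$\sum_eN_{\lambda e}\log M_s(u_e)=\sum_{e,i}N'_{\lambda ei}\,u_e\cdot t_i(s)+\text{const}\qquad(1\le\lambda\le p).\tag{9}$$

**Step 3: the measures move by translation.** Differentiate (9) at any point $s$ in any direction, and denote derivatives by dots. This gives
$$\sum_eN_{\lambda e}\,h(u_e)=\sum_{e,i}N'_{\lambda ei}\,u_e\cdot\dot t_i,\qquad h(u)=\frac{\sum_i(\dot w_i+w_i\,u\cdot\dot t_i)\exp(u\cdot t_i)}{\sum_iw_i\exp(u\cdot t_i)}.$$
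Viewed as equations in $\bar u$, these define a $\emptyset$-definable family indexed by $(t_i,w_i,\dot t_i,\dot w_i)_i$. The index set has dimension at most $2k(n+1)<p/2$. Lemmas A.1(a) and B.2 force $h$ to be affine.

Exponentials with distinct exponents $t_i$ are linearly independent over the polynomials. Clearing the denominator of $h$ therefore gives
$$h(u)=\dot w_i/w_i+u\cdot\dot t_i\qquad\text{for every }i.$$
Also $h(0)=\sum_i\dot w_i=0$. So $\dot w_i=0$ and all the $\dot t_i$ coincide. It follows that the $w_i$ and the differences $t_i-t_1$ are constant on the cell.

**Step 4: natural parameters and normalizers.** By Step 3 and (8), $u_e\cdot t_1(s)-v_e\cdot t'(s)$ does not depend on $s$. Choose $s_0,\dots,s_n$ with the $t_1(s_j)$ affinely independent. Subtraction gives $Cu_e=C'v_e$ for all $e$, where $C,C'$ are $n\times n$ matrices and $C$ is invertible. The $u_e$ span $\mathbb R^n$, so $C'$ is invertible too. Thus $v_e=Bu_e$ with $B$ invertible.

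Evaluating (8) at $s_0$ now gives $c_e=\hat\gamma(u_e)$, where
$$\gamma=\sum_iw_i\,\delta_{t_i(s_0)-B^\top t'(s_0)}.$$

**Step 5: all observations.** Put $\nu'_x=(B^\top)_\#\nu_x$. For every $x\in\mathbf X_0$, equation (6) says that $\hat\mu_x-\hat\gamma\,\hat\nu'_x$ vanishes at every $u_e$. Such functions form a $\emptyset$-definable family with at most $3k(n+1)<r$ parameters. By Lemma A.1(b) and analyticity, the function vanishes identically. Hence $\mu_x=\gamma*\nu'_x$.

Since $f_a$ is somewhere injective, some such $\mu_x$ is a point mass. This forces $\gamma=\delta_{t_*}$ for some $t_*$. Lemma B.1, with $\eta=\eta_a^0$ and $\zeta=\eta_b^0$, now gives (1) and (2). ∎

### B.4 Proof of Proposition 3.2

Take disjoint open balls $O_0,\dots,O_k$ in $\mathbb R^n$, with the origin outside the closure of $O_0$. On $O_1\times\dots\times O_k\times(0,\infty)^k$, define
$$\Phi(t,w)=\Big(\sum_iw_i\exp(\eta^e\cdot t_i)\Big)_{e\in E}.$$
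The domain has dimension $k(n+1)>|E|$. Near a point $(t,w)$ of maximal rank, the constant rank theorem gives a chart in which $\Phi$ does not depend on the last coordinate. Let $\varphi$ be a small nonzero translation of that coordinate. It preserves $\Phi$, has no fixed point, and is $C^1$-close to the identity.

For $x$ in a small ball $U$ around the origin, disjoint from $O_0$, put
$$(t'_i(x),w'_i(x))_i=\varphi\big((t_i+x)_i,w\big).$$
If the translation and $U$ are small enough, each $t'_i$ is a diffeomorphism onto its image. Define
$$m_a=\mathrm{Leb}|_{O_0}+\int_U\sum_iw_i\,\delta_{t_i+x}\,dx,\qquad m_b=\mathrm{Leb}|_{O_0}+\int_U\sum_iw'_i(x)\,\delta_{t'_i(x)}\,dx.$$
Set $f_a(t_i+x)=x=f_b(t'_i(x))$ for $x\in U$, and let each generator be the identity elsewhere. These parameters have the stated properties. They are equivalent because $\Phi\circ\varphi=\Phi$.

An affine $A$ satisfying (1) is the identity almost everywhere on $O_0$, and hence everywhere. The posteriors would then agree for almost every $x\in U$. This is impossible because $\varphi$ has no fixed point.

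Finally, any $A$ satisfying (1) preserves likelihood ratios. So $(\eta^e-\eta^0)\cdot(A(z)-z)$ is almost everywhere constant for each $e$. If these differences span $\mathbb R^n$, then $A$ is affine. ∎

### B.5 Proof of Theorem 3.3

Given finitely supported probability measures $\mu_0,\mu_1,\dots$ on $\mathbb R^n$, let $\Lambda_i$ be the rational span of the atoms of $\mu_0,\dots,\mu_i$. The sequence is in *general position* if, for $i\ge1$, no atom of $\mu_i$ lies in a set
$$s_0+\operatorname{span}_{\mathbb R}(s_1,\dots,s_{n-1}),\qquad s_0,\dots,s_{n-1}\in\Lambda_{i-1}.$$

**Lemma B.3.** *Let $\mu_0,\dots,\mu_{2n}$ be in general position, and let $\nu_0,\dots,\nu_{2n}$ be finitely supported probability measures on $\mathbb R^n$. Let $\phi$ be an analytic map from a ball of $\mathbb R^n$ to $\mathbb R^n$. Suppose that, for some function $c$,*
$$\hat\mu_i(u)=c(u)\,\hat\nu_i(\phi(u))\qquad(0\le i\le2n).\tag{10}$$
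*Then $\phi$ is the restriction of an invertible affine map.*

*Proof.* Consider rational vector spaces $W$ of functions of the form $u\cdot t+\phi(u)\cdot t'+\text{const}$, with $\mathbb R\subset W$ and $W/\mathbb R$ finite-dimensional. Put
$$F(W)=\mathbb R(\exp y:y\in W),\qquad\delta(W)=\dim_{\mathbb Q}(W/\mathbb R)-\operatorname{trdeg}_{\mathbb R}F(W).$$

Let $W\subset W'$, and let $y_1,\dots,y_q$ give a basis of $W'/W$. The field $F(W')$ is algebraic over $F(W)(\exp y_1,\dots,\exp y_q)$. Hence $0\le\delta(W)\le\delta(W')$.

If $\delta(W)=\delta(W')$, the $\exp y_j$ are algebraically independent over $F(W)$. In that case, *exponentials from distinct cosets of $W$ in $W'$ are linearly independent over $F(W)$*. Indeed, up to nonzero factors in $F(W)$, finitely many of them are distinct Laurent monomials in the $\exp(y_j/l)$ for a common denominator $l$.

Next, $\delta(W)\le n$ for every $W$. By monotonicity we may assume that $W$ contains the coordinates of $u$. A basis $y_1,\dots,y_q$ of $W/\mathbb R$ then has Jacobian rank $n$. The $y_j$ lie in $\mathbb R(u,\phi)$, which has transcendence degree at most $2n$. Theorem A.2 gives $2n+\operatorname{trdeg}F(W)\ge q+n$, which is the claim.

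Let $W_i$ be spanned by the constants and the exponents in the equations (10) with indices $0,\dots,i$. Equation $0$ shows that $c\in F(W_0)$. The integers $\delta(W_i)$ are nondecreasing and lie in $[0,n]$. So at least $n$ indices $i\in\{1,\dots,2n\}$ satisfy $\delta(W_i)=\delta(W_{i-1})$.

For such an $i$, equation (10) holds separately on each coset of $W_{i-1}$. Fix an atom $t$ of $\mu_i$. The terms of $\hat\mu_i$ in the coset of $u\cdot t$ have a positive sum. So this coset also contains $\phi(u)\cdot t'$ for some atom $t'$ of $\nu_i$. Consequently,
$$u\cdot a_i=\phi(u)\cdot a'_i+\text{const}\qquad\text{for some }a_i\in t+\Lambda_{i-1},\ a_i'\in\mathbb R^n.$$
Since $a_i\in\Lambda_i$, general position makes the first $n$ of these vectors linearly independent. Thus $u=C\phi(u)+\text{const}$ for an $n\times n$ matrix $C$. As $u$ ranges over a ball, $C$ is invertible. ∎

**Lemma B.4.** *Let $\mu_0,\dots,\mu_n$ be in general position, each with at most $k$ atoms, and put $R=(\log(\hat\mu_i/\hat\mu_0))_{i=1}^n$. At most $k^{n+1}$ invertible affine maps $g$ satisfy $R\circ g=R$.*

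*Proof.* A choice of one atom $t_i$, of mass $w_i$, from each $\mu_i$ defines an affine map
$$\ell(u)=\big((t_i-t_0)\cdot u+\log(w_i/w_0)\big)_{i=1}^n.$$
There are at most $k^{n+1}$ such maps, and general position makes each invertible.

Call $v$ *regular* if $t\mapsto t\cdot v$ has a unique maximizer on each support, and let $\ell_v$ be the map defined by those maximizers. Almost every $v$ is regular. For regular $v$ and every $u$, we have $(R-\ell_v)(u+sv)\to0$ as $s\to\infty$.

Given finitely many symmetries $g$, with linear parts $B_g$, choose $v$ so that $v$ and all the $B_gv$ are regular. Then $(\ell_{B_gv}\circ g-\ell_v)(u+sv)\to0$. This expression is affine in $s$, so it vanishes identically. Hence $g=\ell_{B_gv}^{-1}\circ\ell_v$, which leaves at most $k^{n+1}$ possibilities. ∎

*Proof of Theorem 3.3.* **Sufficiency.** Assume (i), and let $\alpha,\beta$ be the laws of $S_a,S_b$. Weight the common law in (3) by $\exp(u\cdot t)$, where $t$ is its second component, and project onto $\mathbf X$. This gives
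$$\hat\alpha(u)\,f_{a\#}\big(\exp(u\cdot T_a)P_a^0\big)=\hat\beta(u)\,f_{b\#}\big(\exp(Bu\cdot T_b)P_{b,\psi(\eta_a^0)}\big).$$
The two prefactors are finite and positive. Total masses give $\psi(H_a)=H_b$, and normalizing gives (4). Together with (ii), this yields $\theta_a\sim\theta_b$.

**Necessity, Step 1: finite sets of observations.** Suppose $\theta_a\sim\theta_b$. Each $\Lambda_i$ is countable. By (7), we can therefore choose $x_0,\dots,x_{2n}\in\mathbf X_0$ successively so that the $\mu_{x_i}$ are in general position. Put $V_0=\{x_0,\dots,x_{2n}\}$.

For $V_0\subset V\subset\mathbf X_0$, let $\Psi(V)$ be the set of invertible affine maps $\phi$ such that
$$\frac{\hat\mu_x(u)}{\hat\mu_{x_0}(u)}=\frac{\hat\nu_x(\phi(u))}{\hat\nu_{x_0}(\phi(u))}\qquad(x\in V,\ u\in\mathbb R^n).\tag{11}$$
In the $k$-to-one case, we claim that $\Psi(V)\ne\emptyset$ whenever $|V|\le J:=(n+1)\log_2(4k)$.

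By (6), every $u_e$ lies in
$$D=\{u:\ \exists v\in\mathbb R^n,\ c>0\text{ with }\hat\mu_x(u)=c\,\hat\nu_x(v)\text{ for all }x\in V\}.$$
This set belongs to a $\emptyset$-definable family indexed by the atoms and masses. The index set has dimension at most $2|V|(k(n+1)-1)<|E|-1$. By Lemma A.1(b), $D$ has interior. By (O3), $v$ can be chosen as an analytic function $\phi(u)$ on a ball. Lemma B.3 makes $\phi$ affine and invertible, and analytic continuation gives (11). This proves the claim.

In the finite-to-one case with infinite $E$, the same argument works for every finite $V$, using enough environments.

**Step 2: one map for all observations.** Let $G(V)$ be the group of invertible affine maps that preserve $\hat\mu_x/\hat\mu_{x_0}$ for every $x\in V$. When $\Psi(V)$ is nonempty, it is a coset of $G(V)$. By Lemma B.4, $\Psi(V_0)$ is finite, of size at most $k^{n+1}$ in the $k$-to-one case.

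Start from $V_0$, and add a point $x\in\mathbf X_0$ whenever this makes $\Psi$ smaller. By Lagrange's theorem, each addition at least halves its size. In the $k$-to-one case, $\lfloor(n+1)\log_2k\rfloor+1$ additions would make it empty while $|V|\le J$, contrary to Step 1. In the other case it never becomes empty.

So the process stops with a nonempty set that no further point reduces. Any $\phi$ in this set satisfies (11) for all $x\in\mathbf X_0$.

**Step 3: interpretation.** Let $B$ be the linear part of $\phi$, and put $\psi(\eta)=\eta_b^0+\phi(\eta-\eta_a^0)$. At $u=0$, equation (11) says that $\hat\nu_x(\phi(0))$ does not depend on $x$. Hence $\psi(\eta_a^0)\in H_b$, and $X$ has law $Q$ under this parameter.

Under the same parameter, the conditional law $\nu'_x$ of $B^\top T_b$ has Laplace transform $\hat\nu_x(\phi(u))/\hat\nu_x(\phi(0))$. Thus (11) becomes
$$\mu_x*\nu'_{x_0}=\nu'_x*\mu_{x_0}.$$
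This is (3), with $S_a\sim\nu'_{x_0}$ and $S_b\sim\mu_{x_0}$. Condition (ii) follows from (4) and $\theta_a\sim\theta_b$. ∎

### B.6 Proof of Corollary 3.4

By (3), $\mu_x*\alpha=\nu'_x*\beta$ for almost every $x$, where $\alpha,\beta$ are finitely supported probability measures. Let $\Lambda$ be the countable group generated by their atoms.

Suppose $z'\ne z$ lie in one fibre of $f_a$ and $T_a(z')-T_a(z)\in\Lambda$. Since $T_a$ includes the coordinates, $z'-z$ lies in a fixed countable set of nonzero vectors. By aperiodicity, almost no $z$ has such a partner. So for almost every $x$, some atom of $\mu_x$ is the only one in its coset of $\Lambda$.

Restricting the convolution identity to that coset gives $\alpha=\gamma*\beta$ for a finitely supported probability measure $\gamma$. The same argument for $b$ gives $\beta=\gamma'*\alpha$. Covariances add under convolution, so $\gamma$ has covariance zero. Write $\gamma=\delta_{-t_*}$. Cancelling the positive function $\hat\beta$ gives $\mu_x=\nu'_x*\delta_{t_*}$, and Lemma B.1 applies.

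Finally, let $f$ be analytic, and suppose $f(z+v)=f(z)$ on a set of positive measure for some $v\ne0$. The identity then holds everywhere. For any null set, almost every orbit $z+\mathbb Zv$ avoids it. So $f$ is not finite-to-one. ∎

### B.7 Proof of Theorem 4.1

(i) We use the classical nonnegative polynomial argument for atomic measures (Karlin and Studden, 1966). The fixed prior supplies the highest moment on average.

In environment $0$, let $\mu_x,\nu_x$ be the conditional laws of $Y=\exp T(Z)$ given $X=x$, under $f$ and under $K$. The priors are fixed, so their normalizers agree. Equivalence therefore says that, almost everywhere, $\mu_x$ and $\nu_x$ have the same moments of orders $0,\dots,2k-1$.

Let $q_x$ be a monic polynomial of degree $k$ that vanishes on the atoms of $\mu_x$. Then
$$0\le\int q_x^2\,d\nu_x=\int y^{2k}\,d\nu_x-\int y^{2k}\,d\mu_x.$$
The right side has mean zero in $x$, because $Y$ has the same law in both models. It therefore vanishes almost everywhere.

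So $\nu_x$ is carried by the at most $k$ roots of $q_x$. The Vandermonde determinant then gives $\nu_x=\mu_x$. Since $T$ is injective, the two laws of $(Z,X)$ agree, and $K(z,\cdot)=\delta_{f(z)}$ almost everywhere.

(ii) By the isomorphism theorem for atomless measures (Kechris, 1995, Thm. 17.41), we may assume that $\mathbf Z=\{1,\dots,2k+1\}\times[0,1]$ and that $\bar P$ is uniform. For each $s\in[0,1]$, the solutions $c\in\mathbb R^{2k+1}$ of
$$\sum_ic_i\,L(i,s)=0$$
form a space of dimension at least two. Its unit sphere is connected.

We use a linear form of the van Kampen–Flores argument. On this sphere, the vectors with more than $k$ positive entries and those with more than $k$ negative entries form disjoint open sets. The map $c\mapsto-c$ exchanges them, so they cannot cover the sphere. Hence some unit solution $c(s)$ has at most $k$ entries of each sign. By (O3), it can be chosen as a Borel function of the vectors $L(i,s)$.

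Embed $(\{+,-\}\times[0,1])\sqcup\mathbf Z$ in $\mathbf X$, and define
$$f(i,s)=\begin{cases}(\operatorname{sign}c_i(s),\,s)&\text{if }c_i(s)\ne0,\\(i,s)&\text{otherwise.}\end{cases}$$
Its fibres have at most $k$ points. Let $K$ apply $f$ and then reverse the sign with probability $|c_i(s)|$. In environment $e$, this changes the density at $(\pm,s)$ by
$$\mp\frac1{2k+1}\sum_ic_i(s)\,L_e(i,s)=0.$$
So $K$ is equivalent to $f$. It differs from $f$ on a set of positive measure, because $c(s)\ne0$ for every $s$. ∎
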